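# Sharp Dimension Limits for the Oracle Property of Least Squares Approximation under a Rough Risk Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least squares approximation (LSA) of Wang and Leng (2007) has the oracle property in fixed dimension under a covariance assumption. We ask how large the true model may be when the curvature of the conditional risk is only known to have a modulus of continuity $\omega$, no smoother than the square root. In quantile regression this curvature is the conditional density. For convex single-index losses with sub-Gaussian predictors and scores, we construct a recentered LSA estimator that needs no covariance assumption. Under a minimum signal condition it allows more predictors than observations. With $s$ relevant predictors, it has the oracle property if $s^{1/4}\omega(s^{1/4}/\sqrt n)\to0$ and $s^3\log^2n=o(n)$. In median regression, no estimator has the property uniformly unless the first condition holds and $s=o(n^{1/3}\log n)$. For $\alpha$-Hölder densities with $\alpha\le1/2$, the critical exponent of $s$ is therefore $\min\{2\alpha/(1+\alpha),1/3\}$. For $\alpha<1/2$, the ordinary oracle fit can already fail above the exponent $\alpha/(1+\alpha)$. The construction uses $\omega$ and does not run in polynomial time.

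KEY WORDS: Adaptive LASSO; Diverging Dimension; Least Squares Approximation; Minimax Lower Bound; Oracle Property; Quantile Regression; U-Statistic

## 1. INTRODUCTION

The LASSO (Tibshirani, 1996) and its refinements (Fan and Li, 2001; Zou, 2006) select variables and estimate coefficients in one step. Wang and Leng (2007) gave a common treatment of many such methods. Their LSA replaces the loss by a quadratic form centered at the unpenalized estimator and adds an adaptive LASSO penalty. Their main theorem states that, in fixed dimension and under a covariance assumption, the result has the limit law of the oracle, who knows the true model. The theorem asks for almost no smoothness. For quantile regression, continuity of the density is enough.

Much has since been done for growing dimension. Leng and Li (2010) extended LSA to a diverging number of parameters. For quantile regression, Wang, Wu and Li (2012) and Fan, Xue and Zou (2014) showed that penalized estimators can reproduce the oracle fit. Tan, Wang and Zhou (2022) did so for a smoothed oracle fit under weak signals. Asymptotic normality of such fits is established for densities that are Lipschitz or smoother (He and Shao, 2000; Tan et al., 2022). The jackknife of Lin et al. (2024) reaches dimensions near $n^{2/3}$, but requires three derivatives of the estimating function.

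Less is known without such smoothness. If the density is only $\alpha$-Hölder, a fit with $s$ parameters carries a Taylor remainder of order $(s/n)^{(1+\alpha)/2}$. This is negligible only if $s=o(n^{\alpha/(1+\alpha)})$. The same limit appears in higher-order bias correction for functionals of smoothness $1+\alpha$ (Zhou, Li and Zhang, 2021; Koltchinskii and Li, 2023; Chang and Kuchibhotla, 2026). For general functionals its exponent cannot be improved (Koltchinskii and Zhilova, 2021). Is it also the limit for the oracle property in regression?

We show that for $\alpha<1/2$ it is not. For convex single-index losses with sub-Gaussian predictors and scores, and with sufficiently strong signals, a recentered LSA has the oracle property up to the exponent $\min\{2\alpha/(1+\alpha),1/3\}$. In median regression no estimator does better. For $\alpha<1/5$ the admissible model size is thus squared, and $s=o(n^{2\alpha/(1+\alpha)})$ is necessary and sufficient. The results are proved for a general modulus of continuity, and the covariance assumption is not used.

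Several ingredients are borrowed. Smoothing a function and estimating a polynomial approximation without bias goes back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011); see Zhou and Li (2019) for frequency truncation in high dimension. Our U-statistics are those of Hoeffding (1948), in the form used by Zhou et al. (2021) and Chang and Kuchibhotla (2026). The lower bounds use the second moment method and the fourth-root detection radius of Ingster and Suslina (2003). One of them resembles the hidden-direction constructions of Diakonikolas, Kane and Stewart (2017). To our knowledge, the thresholds are new, as is the device that attains them: fitting the unknown score by a polynomial with small derivative tensors before removing the bias.

Section 2 defines the estimator. Section 3 gives its properties and the lower bounds, and Section 4 discusses limitations. All proofs are in the Appendix.

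## 2. THE RECENTERED APPROXIMATION

### 2.1. The Model and Notations

Let $(x_i,y_i)$, $1\le i\le n$, be independent copies of $(x,y)$, with $x\in\mathbb R^d$. The distribution and $d$ may depend on $n$. The loss $\ell(y,t)$ is convex in $t$, with right derivative $\psi(y,t)$. Put $G(b)=E\{x\psi(y,x^\top b)\}$, and let $\beta_0$ solve $G(\beta_0)=0$. Its support is $S$, with $s=|S|\ge1$ and $\beta_{\min}=\min_{j\in S}|\beta_{0j}|$. Define
$$\xi=\psi(y,x^\top\beta_0),\qquad m_x(u)=E\{\psi(y,x^\top\beta_0+u)\mid x\},$$
$$H=E\{m_x'(0)xx^\top\},\qquad V=E(\xi^2xx^\top).$$
For $a\in\mathbb R^s$, the classical variance of the oracle is $\sigma^2(a)=a^\top H_{SS}^{-1}V_{SS}H_{SS}^{-1}a$. We say that $\hat\beta$ has the *oracle property* if, for every sequence of unit vectors $a$,
$$P(\hat\beta_{S^c}=0)\to1,\qquad \sqrt n\,a^\top(\hat\beta_S-\beta_{0S})/\sigma(a)\to_dN(0,1).\tag{2.1}$$

Throughout, $\omega$ is a fixed nondecreasing function on $[0,\infty)$ such that $\omega(0+)=0$, $\omega(1)=1$, and $\omega(u)/\sqrt u$ is nonincreasing. The main example is $\omega(u)=u^\alpha$ with $0<\alpha\le1/2$. Any such $\omega$ is subadditive, satisfies $\omega(cu)\le\sqrt c\,\omega(u)$ for $c\ge1$, and is at least $\min(\sqrt u,1)$. Set
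$$\kappa_n(k)=k^{1/4}\omega(k^{1/4}/\sqrt n),\qquad \delta_n(k)=\kappa_n(k)+k^3\log^2n/n.$$
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm of a tensor, and $D^j$ for the $j$th derivative.

### 2.2. The Polynomial Approximation

The parameter can be located only to within $\sqrt{d/n}$, and on that scale a quadratic approximation of the loss is too crude. Two facts allow a better one. First, when $d$ is below $n^{1/3}$ by a logarithmic factor, the increments of $G$ can be learned uniformly with error $o(n^{-1/2})$. Second, two independent design points have an inner product of order $\sqrt d$ rather than $d$. This keeps the derivative tensors of a smoothed $G$ small, so that it can be estimated without bias at the finer resolution $d^{1/4}/\sqrt n$.

Suppose that $\delta=\delta_n(d)\to0$, and put
$$\Lambda=\log(1/\delta),\qquad n_0=\lfloor n/\Lambda\rfloor,\qquad K=\lceil\sqrt n\rceil,$$
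$$r=\Lambda\sqrt{d/n_0},\qquad h=rd^{-1/4},\qquad \varepsilon=\Lambda\{h\omega(h)+r^{3/2}\sqrt{\log n}\}.$$
Set aside seven disjoint blocks of $n_0$ observations, and call the rest the main sample. Let $b_0$ minimize the loss on block 1, and let $\mathcal B$ be the closed ball with center $b_0$ and radius $2r$. Let $\hat G(b)$ be the average of $x\psi(y,x^\top b)$ over block 2.

Consider gradients $F$ of polynomials of degree at most $K+1$. With $A_j=h^2\omega(h)^2(\Lambda\sqrt d/h^2)^j$, we require, for all $b,b'\in\mathcal B$, unit vectors $v$, and $2\le j\le K$,
$$\|F(b)-\hat G(b)+\hat G(b_0)\|\le\varepsilon,\tag{2.2}$$
$$\|DF(b)-DF(b')\|\le\Lambda\,\omega(\|b-b'\|+h),\tag{2.3}$$
$$\|D^j(v^\top F)(b)\|_F^2\le j!\,A_j,\qquad \|D^jF(b)\|_F^2\le\sqrt d\,j!\,A_j.\tag{2.4}$$
These constraints define a closed convex set. From now on, $F$ is its element with the smallest sum of squared coefficients.

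### 2.3. The Recentered LSA Estimator

For a polynomial map $f$ of degree at most $K$ and vectors $Y_1,\dots,Y_{n_0}$, define
$$U(f)=\sum_{k=0}^K\frac1{k!}\operatorname{Ave}D^kf(0)[Y_{i_1},\dots,Y_{i_k}],$$
where the average is over distinct indices. For independent $Y_i$ with mean $\mu$, this is unbiased for $f(\mu)$.

Put $Z_i=x_i\psi(y_i,x_i^\top b_0)$. An affine approximation $b\mapsto c_t+M_tb$ of $F$ yields the pseudo-observations
$$Y_i^{(t)}=-M_t^{-1}(Z_i+c_t).$$
We start from the tangent at $b_0$, that is, $M_0=DF(b_0)$ and $c_0=F(b_0)-M_0b_0$. Let $\mathcal M=\{M:\|M-M_0\|\le\Lambda\omega(3r)\}$. The approximation is updated three times.

1. For $t=1,2$, compute $U(DF)$ from the $Y_i^{(t-1)}$ of block $2t+1$, and let $M_t$ be its Frobenius projection onto $\mathcal M$. Then compute $c_t=U(b\mapsto F(b)-M_tb)$ from the $Y_i^{(t-1)}$ of block $2t+2$.
2. Put $M_3=M_0$, and compute $c_3=U(b\mapsto F(b)-M_0b)$ from the $Y_i^{(2)}$ of block 7.

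The new center $\check\beta$ is the average of $Y_i^{(3)}$ over the main sample. The recentered LSA estimator $\hat\beta$ minimizes
$$Q(\beta)=(\beta-\check\beta)^\top M_0(\beta-\check\beta)+\sum_{j=1}^d\lambda_j|\beta_j|,\tag{2.5}$$
where the weights $\lambda_j\ge0$ may depend on the data. If some step is undefined, we set $\check\beta=0$ and $M_0=I$. Thus (2.5) is the criterion of Wang and Leng (2007) with a new center, and with a Hessian estimate in place of their inverse covariance estimate.

## 3. THEORETICAL PROPERTIES

### 3.1. The Continuity Assumption

The following conditions are assumed throughout, with a constant $L$ that does not depend on $n$.

(C1) The sub-Gaussian norms of $\xi$ and of $v^\top x$, for every unit $v$, are at most $L$. The eigenvalues of $H$ and $V$ are at least $1/L$.

(C2) For all $y,t,t'$, we have $|\psi(y,t)-\psi(y,t')|\le L(1+|t-t'|)$.

THE CONTINUITY ASSUMPTION: For almost every $x$, the function $m_x$ is differentiable, $m_x'\le L$, and $|m_x'(u)-m_x'(u')|\le L\omega(|u-u'|)$ for all $u,u'$.

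No relation between $H$ and $V$ is imposed. Write $e=y-x^\top\beta_0$ in the following examples.

*Case 1.* In quantile regression, $m_x'$ is the conditional density of $e$. Every bounded and uniformly equicontinuous family of densities satisfies the assumption for some $\omega$ and $L$.

*Case 2.* In Huber regression with threshold $c$, we have $m_x'(u)=P(|e-u|\le c\mid x)$. It suffices that the conditional distribution function has modulus $\omega$. The density may be unbounded or may fail to exist.

*Case 3.* For least squares and logistic regression, the assumption holds with $\omega(u)=\sqrt u$.

### 3.2. The Oracle Property

Let $W$ be the average of $\xi_ix_i$ over the main sample.

**Theorem 1.** (*Asymptotic Linearity*) *If $\delta_n(d)\to0$, then $\|M_0-H\|\to_p0$ and $\|\check\beta-\beta_0\|=O_p(\sqrt{d/n})$. Moreover, for any unit vector $a$ that is nonrandom or depends only on blocks 1 and 2,*
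$$a^\top(\check\beta-\beta_0)=-a^\top H^{-1}W+o_p(n^{-1/2}).$$

The new center therefore behaves as the unpenalized estimator does in fixed dimension. To pass to (2.5), put $a_n=\max_{j\in S}\lambda_j$ and $b_n=\min_{j\notin S}\lambda_j$.

**Theorem 2.** (*Oracle Property*) *If $\delta_n(d)\to0$, $\sqrt{ns}\,a_n\to_p0$ and $\sqrt{n/d}\,b_n\to_p\infty$, then $\hat\beta$ satisfies (2.1). If also $\beta_{\min}\gg\sqrt{d/n}$, its support is $S$ with probability tending to one.*

For fixed $d$, the condition $\delta_n(d)\to0$ holds for every $\omega$, and the conditions on the weights are those of Wang and Leng (2007). The weights $\lambda_j=\lambda_0/|\check\beta_j|$ of Zou (2006) qualify if $d/n\ll\lambda_0\ll\beta_{\min}/\sqrt{ns}$. Such a $\lambda_0$ exists when $\beta_{\min}$ is bounded away from zero. The next result covers many predictors and weak signals.

**Corollary 1.** (a) *Let $d$ be arbitrary, and suppose that $\delta_n(s)\to0$. Let $\lambda$ and $\theta$ satisfy*
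$$\sqrt{s\log(2d)/n}\ll\sqrt s\,\lambda\ll\theta\ll\min(\beta_{\min},1).$$
*Let $\hat S$ contain the coordinates at which the minimizer of $n^{-1}\sum_i\ell(y_i,x_i^\top b)+\lambda\|b\|_1$ exceeds $\theta$ in absolute value. Apply Section 2 to the predictors in $\hat S$, with zero weights. Then $P(\hat S=S)\to1$ and (2.1) holds.*

(b) *Put $k=\lceil16\log n\rceil$ and $n'=\lfloor n/k\rfloor$. Suppose that $\delta_{n'}(d)\to0$ and $\sqrt{\log n/n}\ll\theta\ll\beta_{\min}$. Let $\bar\beta$ be the coordinatewise median of the centers computed from $k$ disjoint subsamples of size $n'$, and take $\lambda_j=1(|\bar\beta_j|\le\theta)$. Then $P(\{j:\lambda_j=0\}=S)\to1$ and (2.1) holds.*

### 3.3. The Lower Bound

Let $\mathcal P_n$ be the class of median regression models that satisfy Section 3.1, with $S=\{1,\dots,s\}$ and $\beta_{\min}\ge1$. Here $L$ is at least a sufficiently large absolute constant. Write $\sigma_1$ for $\sigma(a)$ at the first coordinate vector. Estimators may know $S$ and $\omega$.

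**Theorem 3.** (*Necessity*) *Suppose that $\kappa_n(s)+s/(n^{1/3}\log n)$ does not tend to zero. Then no estimator $T_n$ satisfies $\sqrt n(T_n-\beta_{01})/\sigma_1\to_dN(0,1)$ along every sequence $P_n\in\mathcal P_n$. If this quantity tends to infinity, no estimator of $\beta_{01}$ is $\sqrt n$-consistent uniformly over $\mathcal P_n$.*

In the proof, $\beta_{01}$ is an intercept. Multiplying each observation by an independent random sign turns it into a slope. Combining Theorem 3 with Corollary 1(a) gives the following.

**Corollary 2.** *Let $s\log(2d)=o(n)$. Call the oracle property attainable if some estimator satisfies (2.1) along every sequence $P_n\in\mathcal P_n$. If $s^3\log^2n=o(n)$, it is attainable if and only if $\kappa_n(s)\to0$. For $\omega(u)=u^\alpha$:*

- *if $0<\alpha<1/5$, it is attainable if and only if $s=o(n^{2\alpha/(1+\alpha)})$;*
- *if $1/5\le\alpha\le1/2$, it is attainable if $s=o(n^{1/3}/\log^{2/3}n)$, and only if $s=o(n^{1/3}\log n)$.*

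These ranges cannot be reached by reproducing the oracle fit, as the last result shows.

**Proposition 1.** *Suppose that $s^3\log^2n=o(n)$ and $\sqrt s\,\omega(\sqrt{s/n})\to\infty$. There are $P_n\in\mathcal P_n$, with errors independent of the predictors, for which the median regression estimator $\tilde\beta$ on the true model satisfies $\sqrt n|\tilde\beta_1-\beta_{01}|\to_p\infty$.*

For $\omega(u)=u^\alpha$, the second condition reads $s\gg n^{\alpha/(1+\alpha)}$. The covariance assumption of Wang and Leng (2007) holds in this example, since the errors are independent of the predictors.

## 4. CONCLUDING REMARKS

The results describe what is statistically possible. The number of coefficients of $F$ grows faster than any power of $n$ when $d$ diverges, and we report no numerical study. We do not know whether a polynomial-time method can pass the exponent $\alpha/(1+\alpha)$, or whether one can adapt to an unknown $\omega$. A logarithmic gap also remains at $n^{1/3}$.

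The scope differs from that of Wang and Leng (2007) in two ways. We use the single-index form of the loss and sub-Gaussian predictors, which their fixed-dimensional argument does not need. We also do not treat tuning by BIC. Finally, for curvature smoother than the square root, Theorems 1 and 2 remain valid, but we make no claim that their range is optimal.

## APPENDIX

Constants $c,C>0$ do not depend on $n$, and "w.h.p." means with probability tending to one. We write $A\lesssim B$ for $A\le C\Lambda^CB$. Since $\Lambda^C\delta^c\to0$, the relation $A\lesssim\delta^cB$ implies $A=o(B)$. For large $n$ we have $\Lambda\le\log n$. The definitions and the bound $\omega(r)\le d^{1/8}\omega(h)$ give
$$\begin{gathered}n^{-1/2}\le h\le r\lesssim n^{-1/3},\qquad h\omega(h)\lesssim\delta n^{-1/2},\qquad \varepsilon\lesssim\delta^{1/4}n^{-1/2},\\ r\omega(h)\lesssim\delta h,\qquad \omega(r)\lesssim\delta,\qquad \omega(r)^2\lesssim\delta\,\omega(h).\end{gathered}\tag{A.1}$$
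Also $\|H\|\le C$ and $\|DG(b)-H\|\le C\omega(\|b-\beta_0\|)$. Because $\psi$ is monotone, for $k\ge1$ and any $t,u$ depending only on $x$,
$$E\{|\psi(y,t+u)-\psi(y,t)|^k\mid x\}\le L^k(1+|u|)^{k-1}|u|.\tag{A.2}$$

The first lemma is of a standard type; compare Belloni and Chernozhukov (2011).

**Lemma 1.** (a) *If $d=o(n)$, the minimizer of $\sum_i\ell(y_i,x_i^\top b)$ is within $O_p(\sqrt{d/n})$ of $\beta_0$.* (b) *If $\lambda\gg\sqrt{\log(2d)/n}$ and $\sqrt s\lambda\to0$, the LASSO in Corollary 1(a) is within $C\sqrt s\lambda$ of $\beta_0$ w.h.p.*

*Proof.* Put $R(u)=\ell(y,x^\top\beta_0+u)-\ell(y,x^\top\beta_0)-\xi u\ge0$. Let $R^\flat(u)$ be $R$ evaluated at the projection of $u$ onto $[-1,1]$. Then $0\le R^\flat\le R$, $R^\flat(0)=0$, and $R^\flat$ is $2L$-Lipschitz. Moreover,
$$E\{R^\flat(u)\mid x\}\ge m_x'(0)u^2/2-Lu^2\omega(|u|),$$
where the right side is negative for $|u|>1$. Hence $ER^\flat(x^\top\Delta)\ge t^2/(4L)$ if $\|\Delta\|=t$ is small.

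Apply symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) to the centered sample mean of $R^\flat(x^\top\Delta)$. Its expected supremum over $\|\Delta\|=t$ is at most $Ct\sqrt{d/n}$. Over those $\Delta$ that also satisfy $\|\Delta\|_1\le4\sqrt s\,t$, it is at most $Ct\sqrt{s\log(2d)/n}$.

In (a), we have $E\|n^{-1}\sum_i\xi_ix_i\|\le C\sqrt{d/n}$. So the increment of the objective from $\beta_0$ is positive on the whole sphere $t=A\sqrt{d/n}$, with probability at least $1-C/A$.

In (b), Bernstein's inequality gives $\|n^{-1}\sum_i\xi_ix_i\|_\infty\le\lambda/2$ w.h.p. The increment is then positive if $\|\Delta_{S^c}\|_1>3\|\Delta_S\|_1$. For all other $\Delta$ with $t=C\sqrt s\lambda$, it is w.h.p. at least $t^2/(4L)-2\sqrt s\lambda t>0$. Convexity finishes both parts. ∎

**Lemma 2.** *Let $\hat G$ be based on $N\le n$ observations, let $b_0$ be nonrandom, and let $\sqrt{d/N}\le r\le1/\log n$. Then w.h.p.*
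$$\sup_{\|b-b_0\|\le2r}\|\hat G(b)-\hat G(b_0)-G(b)+G(b_0)\|\le Cr^{3/2}\sqrt{\log n}.$$

*Proof.* Take a $1/2$-net of the unit sphere and an $n^{-2}$-net of the ball. This gives at most $(Cn^2)^d$ pairs $(v,b')$. For each pair, define
$$X=v^\top x\,\{\psi(y,x^\top b')-\psi(y,x^\top b_0)\},$$
$$X'=|v^\top x|\,\{\psi(y,x^\top b'+\|x\|n^{-2})-\psi(y,x^\top b'-\|x\|n^{-2})\}.$$
By (A.2) and Hölder's inequality, both have $k$th absolute moment at most $k!\,C^kr$, and $EX'\le C/n$. By Bernstein's inequality and a union bound, w.h.p. all their centered sample means are at most
$$C\{(rd\log n/N)^{1/2}+d\log n/N\}\le Cr^{3/2}\sqrt{\log n}$$
in absolute value. By monotonicity, $X'$ bounds the error made in replacing $b$ by its nearest net point $b'$. ∎

**Lemma 3.** *If $\delta\to0$, then w.h.p. $\|b_0-\beta_0\|\le r$, the constraints (2.2)–(2.4) are feasible, and*
$$\sup_{b\in\mathcal B}\|F(b)-G(b)+G(b_0)\|\le2\varepsilon,\qquad\|M_0-H\|\lesssim\delta^{1/4}.\tag{A.3}$$

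*Proof.* Lemma 1(a) gives the first claim. Condition on block 1.

Let $\chi$ be an even Schwartz function with integral one and Fourier transform supported in $[-1,1]$. Put $g_x(u)=\int m_x(u+ht)\chi(t)\,dt$. Since $\int t\chi(t)\,dt=0$ and $\int\chi'=0$, the continuity assumption gives
$$|g_x-m_x|\le Ch\omega(h),\qquad |g_x''|\le C\omega(h)/h.$$
It also shows that $g_x'$ has modulus $C\omega$. A bounded function with spectrum in $[-1/h,1/h]$ has derivative bounded by $1/h$ times its supremum norm (Bernstein's theorem). Hence
$$|g_x^{(j)}|\le C\omega(h)h^{1-j}\quad\text{for all }j\ge2,$$
with $C$ independent of $j$.

Let $p_x$ be the Taylor polynomial of $g_x$ of degree $K$ at $x^\top(b_0-\beta_0)$. Define
$$F^*(b)=E\{x\,p_x(x^\top(b-\beta_0))\}-G(b_0).$$
This is the gradient of a polynomial of degree at most $K+1$. We show that it is feasible.

Fix $b\in\mathcal B$, and evaluate all functions at $x^\top(b-\beta_0)$. Put $z=|x^\top(b-b_0)|/h$. For $0\le j\le K$ and $l=K+1-j$,
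$$|p_x^{(j)}-g_x^{(j)}|\le C\omega(h)h^{1-j}z^l/l!,\qquad\|z^l/l!\|_{L^4}\le(Cd^{1/4}/\sqrt l)^l.$$
Recall that $K\gg\sqrt d$. If $j\le K/2$, the last bound is at most one. If $j>K/2$, it is at most $e^{C\sqrt d}\le2^j$. Therefore
$$\|p_x-m_x\|_{L^4}\le Ch\omega(h),\qquad\|p_x'-g_x'\|_{L^4}\le C\omega(h),$$
$$\|p_x^{(j)}\|_{L^4}\le C2^j\omega(h)h^{1-j}\quad(2\le j\le K).$$
The first bound and Lemma 2 give (2.2) for large $n$. The second bound and the modulus of $g_x'$ give (2.3).

For (2.4), let $\tilde x$ be an independent copy of $x$. Conditioning on $\tilde x$ shows that
$$\|x^\top\tilde x\|_{L^{2j}}\le C\sqrt j\,\big\|\|\tilde x\|\big\|_{L^{2j}}\le Cj\sqrt d.$$
By the Cauchy–Schwarz inequality,
$$\begin{aligned}\|D^j(v^\top F^*)(b)\|_F^2&=E\{(v^\top x)p_x^{(j)}\,(v^\top\tilde x)p_{\tilde x}^{(j)}\,(x^\top\tilde x)^j\}\le\|(v^\top x)p_x^{(j)}\|_{L^2}^2(Cj\sqrt d)^j,\\ \|D^jF^*(b)\|_F^2&=E\{p_x^{(j)}p_{\tilde x}^{(j)}(x^\top\tilde x)^{j+1}\}\le\|p_x^{(j)}\|_{L^2}^2\{C(j+1)\sqrt d\}^{j+1}.\end{aligned}$$
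Since $(j+1)^{j+1}\le C^jj!$ and $\Lambda\to\infty$, (2.4) follows.

The first part of (A.3) follows from (2.2) and Lemma 2. For the second, compare the increments of $F$ and $G$ from $b_0$ to $b_0+rv$, for unit $v$. With (2.3), this gives $\|M_0-H\|\lesssim\omega(r)+\varepsilon/r\lesssim\delta^{1/4}$. ∎

**Lemma 4.** *Let $Y_1,\dots,Y_{n_0}$ be independent and identically distributed, with mean $\mu$ and covariance at most $\nu I$. Let $f$ be a polynomial map of degree at most $K\le n_0/2$ into a Euclidean space. Then $EU(f)=f(\mu)$ and*
$$E\|U(f)-f(\mu)\|^2\le\sum_{k=1}^K\Big(\frac{2\nu}{n_0}\Big)^k\frac{\|D^kf(\mu)\|_F^2}{k!}.$$

*Proof.* The statistic $U(f)$ is symmetric, is affine in each $Y_i$, and equals $f(z)$ when all $Y_i=z$. By polarization, these properties determine it. Hence
$$U(f)=\sum_{k=0}^K\frac1{k!}\operatorname{Ave}D^kf(\mu)[Y_{i_1}-\mu,\dots,Y_{i_k}-\mu].$$
Terms with different index sets are orthogonal. A term of order $k$ has second moment at most $\nu^k\|D^kf(\mu)\|_F^2$. Finally, $\binom{n_0}{k}^{-1}\le k!\,(2/n_0)^k$. ∎

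*Proof of Theorem 1:* Condition on blocks 1 and 2, on the event of Lemma 3. Put $g=G(b_0)$ and $\zeta=F(\beta_0)+g$, so that $\|\zeta\|\le2\varepsilon$.

Every $M_t$ lies in $\mathcal M$, so $\|M_t^{-1}\|\le C$. Given $(M_t,c_t)$, the vectors $Y_i^{(t)}$ from unused observations have covariance at most $CI$ and mean $\mu_t=-M_t^{-1}(g+c_t)$. Put $\mu_{-1}=b_0$ and $e_t=\mu_t-\beta_0$. Write
$$c_t=F(\mu_{t-1})-M_t\mu_{t-1}+N_t,$$
so that $N_0=0$. Then, for $0\le t\le3$,
$$M_te_t=-\zeta-B_t-N_t,\qquad B_t=F(\mu_{t-1})-F(\beta_0)-M_te_{t-1}.\tag{A.4}$$

*Step 1 (One Update).* Suppose that $\mu_{t-1}\in\mathcal B$. By (2.3), $DF(b)\in\mathcal M$ for all $b\in\mathcal B$. Hence
$$\|B_t\|\lesssim\omega(r)\|e_{t-1}\|.\tag{A.5}$$

In Lemma 4 we have $(2\nu/n_0)(\Lambda\sqrt d/h^2)=2\nu/\Lambda\to0$. So the series obtained from (2.4) converge geometrically. Let $t\ge1$, and let $v$ be determined by the blocks preceding the one used for $c_t$. Given those blocks, $N_t$ is centered and
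$$E(v^\top N_t)^2\lesssim\|v\|^2\{\omega(r)^2/n+h^2\omega(h)^2\}\lesssim\|v\|^2\delta^2/n.\tag{A.6}$$

For $t=1,2$, apply Lemma 4 to $DF$. Projection onto $\mathcal M$ cannot increase the distance to $DF(\mu_{t-1})$. Thus
$$E\|M_t-DF(\mu_{t-1})\|_F^2\le\sum_{k\ge1}(2\nu/n_0)^k(k+1)\sqrt d\,A_{k+1}\lesssim d\,\omega(h)^2.$$
Now apply Lemma 4 to $b\mapsto F(b)-M_tb$, whose derivative at $\mu_{t-1}$ is $DF(\mu_{t-1})-M_t$. Averaging over both blocks of the update gives
$$E\|N_t\|^2\lesssim d\,\omega(h)^2/n+\sqrt d\,h^2\omega(h)^2\lesssim r^2\omega(h)^2,\qquad t=1,2.\tag{A.7}$$
By Markov's inequality, (A.6) and (A.7) give bounds that hold w.h.p., at the cost of a factor $\Lambda$.

*Step 2 (Euclidean Errors).* By (A.1), (A.4) and (A.5),
$$\|e_0\|\lesssim\varepsilon+r\omega(r)\lesssim\delta^{1/4}r.$$
So $\mu_0\in\mathcal B$. Using also (A.7), w.h.p.
$$\|e_1\|\lesssim\varepsilon+r\omega(r)^2+r\omega(h)\lesssim\delta^{1/4}h.$$
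So $\|e_1\|\le h$ and $\mu_1\in\mathcal B$. In the same way, $\|e_2\|\lesssim\varepsilon+\omega(r)h+r\omega(h)\lesssim\delta^{1/4}h$. Hence $\|e_2\|\le h$ and $\mu_2\in\mathcal B$ w.h.p.

*Step 3 (One Direction).* Put $v=M_0^{-1}a$ and $w=\{DF(\beta_0)-M_0\}v$. Both are fixed under our conditioning, and $\|w\|\lesssim\omega(r)$. By (2.3) and $\|e_2\|\le h$,
$$|v^\top B_3-w^\top e_2|\lesssim h\omega(h).$$
Apply (A.4) and (A.5) with $t=2$, and (A.6) with the vector $(M_2^{-1})^\top w$. This gives, w.h.p.,
$$|w^\top e_2|\lesssim\omega(r)\{\varepsilon+\omega(r)h+\delta n^{-1/2}\}\lesssim\delta^{1/4}n^{-1/2},$$
because $\omega(r)^2h\lesssim h\omega(h)$. Then (A.4) and (A.6) with $t=3$ give $a^\top e_3=o_p(n^{-1/2})$.

Let $\bar Z$ be the average of $Z_i$ over the main sample. We have
$$\check\beta-\beta_0=e_3-M_0^{-1}(\bar Z-g).$$
By (A.2), $v^\top(\bar Z-g-W)$ is centered with variance at most $Cr/n$. Also $(v-H^{-1}a)^\top W$ is centered with variance $o(1/n)$. This proves the expansion.

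Finally, sum (A.6) over a basis. This gives $\|e_3\|\lesssim\varepsilon+\omega(r)h+\delta\sqrt{d/n}$ w.h.p., which is $o(\sqrt{d/n})$. Since $\|\bar Z-g\|=O_p(\sqrt{d/n})$, the norm bound follows. ∎

*Proof of Theorem 2:* Write $M=M_0$. Its eigenvalues lie between $c$ and $C$ w.h.p. Among vectors supported on $S$, let $\beta^\circ$ minimize the quadratic part of (2.5), and let $\beta^\dagger$ minimize $Q$. The optimality conditions give
$$\beta_S^\circ-\beta_{0S}=M_{SS}^{-1}M_{S\cdot}(\check\beta-\beta_0),\qquad\|\beta^\dagger-\beta^\circ\|\le C\sqrt s\,a_n=o_p(n^{-1/2}).$$
Thus $\|\beta^\dagger-\beta_0\|$ and $\|2M(\beta^\dagger-\check\beta)\|$ are $O_p(\sqrt{d/n})$. The latter is smaller than $b_n$ w.h.p., so $\beta^\dagger$ also satisfies the optimality conditions on $S^c$. By strict convexity, $\hat\beta=\beta^\dagger$ w.h.p. This proves both statements about the support.

The vector $\tilde a=M_{\cdot S}M_{SS}^{-1}a$ is bounded w.h.p. and depends only on blocks 1 and 2. Moreover, $H^{-1}\tilde a$ differs from $H_{SS}^{-1}a$, padded with zeros, by $o_p(1)$ in norm. This difference is independent of $W$. Theorem 1 therefore gives
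$$a^\top(\hat\beta_S-\beta_{0S})=-a^\top H_{SS}^{-1}W_S+o_p(n^{-1/2}).$$
The main sample has size $n\{1-o(1)\}$, the summands have bounded third moments, and $\sigma(a)\ge c$. Lyapunov's theorem gives (2.1). ∎

*Proof of Corollary 1:* In (a), Lemma 1(b) gives $\hat S=S$ w.h.p. On this event the estimator equals the one computed from the predictors in $S$. Theorem 2 applies to that estimator with $d=s$.

In (b), Theorem 1 holds along every sequence of coordinates. So, for large $n$, each coordinate of each of the $k$ centers is within $C/\sqrt{n'}$ of its target with probability at least $3/4$. By Hoeffding's inequality,
$$P(\|\bar\beta-\beta_0\|_\infty>C/\sqrt{n'})\le de^{-k/8}\to0.$$
Hence the weights are zero on $S$ and one on $S^c$ w.h.p., and Theorem 2 applies. ∎

*Proof of Theorem 3:* Let the first predictor be one, and let the others be independent standard normal variables. Let $\beta^*$ equal 2 on $S$ and zero elsewhere. Put $p=\min(s-1,\lfloor\sqrt n\rfloor)$, and suppose that $p\to\infty$. We perturb only the intercept and the first $p$ slopes, whose predictors are denoted by $z$.

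We construct two pairs of priors on $\mathcal P_n$. In each pair, $\beta_{01}=2$ under the first prior and $\beta_{01}=2+\gamma$ under the second. Write TV for the total variation distance between the two induced laws of the sample. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

*Case 1 (A Visible Kink).* Take
$$q(u)=1/4+\operatorname{sgn}(u)\,\omega(|u|)/8\qquad\text{on }[-1,1].$$
Extend $q$ by Lipschitz pieces to a compactly supported density with median zero. It has modulus $C\omega$. Let $J$ be its distribution function, and put
$$\Gamma(\mu)=\mu+\Phi^{-1}\big(1/2+\{J(\mu)-1/2\}/3\big).$$
Direct substitution shows that the density
$$f_\mu(u)=\tfrac34\phi(u-\Gamma(\mu))+\tfrac14q(u)$$
has median $\mu$. Also $f_\mu(\mu)\ge c$, and $f_\mu$ is bounded with modulus $C\omega$.

We have $\Gamma(0)=0$ and $1\le\Gamma'\le C$. With $\Omega(u)=\int_0^u\omega\asymp u\omega(u)$, there are constants $k_1,k_2>0$ such that
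$$\Gamma(\mu)=k_1\mu+k_2\Omega(|\mu|)+O(|\mu|^3).$$

Fix $t\in(0,1]$ and put $\rho^2=t\sqrt p/n$. For a standard normal $N$, we get $E\Gamma(\rho N)\asymp\rho\omega(\rho)$. Let $\gamma$ solve $E\Gamma(\rho N+\gamma)=0$. Then $|\gamma|\asymp\rho\omega(\rho)$, and so
$$\sqrt n|\gamma|\ge c\,t^{3/4}\kappa_n(p).\tag{A.8}$$

Under the first prior, $y-x^\top\beta^*$ has density $f_0$. Under the second, draw $\Delta$ uniformly from $\{\pm\rho/\sqrt p\}^p$, and let $y-x^\top\beta^*$ have conditional density $f_{z^\top\Delta+\gamma}$. All these models lie in $\mathcal P_n$ for large $n$.

The two experiments arise by the same randomization from Gaussian regressions with unit variance and with means $0$ and $\Gamma_\Delta=\Gamma(z^\top\Delta+\gamma)$. Namely, each response is replaced with probability $1/4$ by a draw from $q$. It suffices to bound the chi-square divergence between these Gaussian experiments.

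Let $\Delta'$ be an independent copy of $\Delta$, and put $R=\Delta^\top\Delta'/\rho^2$. Since $|\Gamma_\Delta|\le C(|z^\top\Delta|+\rho)$,
$$1+\chi^2=E\{E_z\exp(\Gamma_\Delta\Gamma_{\Delta'})\}^n\le E\exp\{nE_z(\Gamma_\Delta\Gamma_{\Delta'})+Cn\rho^4\}.$$
The variable $\Gamma_\Delta$ is centered. Its Hermite expansion therefore gives $E_z(\Gamma_\Delta\Gamma_{\Delta'})=\sum_{k\ge1}\eta_kR^k$, where $\eta_k\ge0$ and $\sum_k\eta_k\le C\rho^2$. This sum is at most $\eta_1R+C\rho^2R^2$.

Now $\sqrt pR$ is a normalized sum of independent signs, $n\eta_1\le Ct\sqrt p$, and $n\rho^4\to0$. By the Cauchy–Schwarz inequality, $1+\chi^2\le e^{Ct^2}+o(1)$. Thus
$$\mathrm{TV}\le Ct+o(1).\tag{A.9}$$

*Case 2 (A Hidden Oscillation).* Here we redefine $h$ by $h^2=p/(80n\log n)$. Let $\varpi\ge0$ be a smooth nonzero function supported in $[1,2]$. Put
$$k(u)=\int\varpi(w)\sin(wu)\,dw,\qquad A(u)=\sqrt h\,k(u/h),\qquad f=\phi\,(1+A).$$
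The function $k$ is odd and Schwartz, and $\int_0^\infty k=\int\varpi(w)w^{-1}dw>0$. So, for large $n$, $f$ is a density between $\phi/2$ and $3\phi/2$. It has modulus $C\min(\sqrt u,1)\le C\omega(u)$. Its median $\gamma$ satisfies $\gamma\asymp h^{3/2}$, so
$$\sqrt n\,\gamma\ge c\{p/(n^{1/3}\log n)\}^{3/4}.\tag{A.10}$$

Under both priors, let $y=x^\top\beta^*+z^\top\Delta+e$, with $\Delta\sim N(0,I_p/n)$. The error $e$ is independent of $x$, with density $\phi$ under the first prior and $f$ under the second. Restricting the priors to $\beta_{\min}\ge1$ changes TV by $o(1)$.

Let $\mathbf Z$ be the $n\times p$ matrix with rows $z_i^\top$, and condition on the design. The likelihood ratio is the conditional expectation of $\prod_i\{1+A(e_i)\}$ given the responses, under the first prior. Hence
$$1+\chi^2(\mathbf Z)=E\prod_i\{1+A(e_i)\}\{1+A(e_i')\},$$
where $e,e'\in\mathbb R^n$ are independent draws from the posterior of the errors under that prior. They are jointly Gaussian, each is $N(0,I)$, and their cross-covariance is $I-\Pi=(I+\mathbf Z\mathbf Z^\top/n)^{-1}$. Since $0\preceq\Pi\preceq I$,
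$$|Ee^{i(u^\top e+v^\top e')}|\le\exp\{-\|u+v\|^2/4-(u-v)^\top\Pi(u-v)/4\}.$$

The event $\mathcal E=\{\|\mathbf Z\|^2\le9n\}$ holds w.h.p., and on it $\Pi\succeq\mathbf Z\mathbf Z^\top/(10n)$. Multiplying the last bound by $1_{\mathcal E}$ and averaging over $\mathbf Z$ gives at most
$$e^{-\|u+v\|^2/4}\Big(1+\frac{\|u-v\|^2}{20n}\Big)^{-p/2}\le e^{-\|u+v\|^2/8}\Big(1+\frac{\|u\|^2+\|v\|^2}{10n}\Big)^{-p/2},\tag{A.11}$$
where we used $p\le n$.

The function $1+A$ is the Fourier transform of a unit mass at zero plus a complex density. This density is supported on $1/h\le|u|\le2/h$ and is bounded by $Ch^{3/2}$. Expand the product with this representation, and take absolute values. The term $u=v=0$ contributes one.

Call a coordinate $i$ active if $(u_i,v_i)\ne(0,0)$. Integrating $e^{-(u_i+v_i)^2/8}$ over one active coordinate gives at most
$$C\sqrt h\,e^{-1/(8h^2)}+Ch^2\le Ch^2.$$
With $j$ active coordinates, $\|u\|^2+\|v\|^2\ge j/h^2$. Therefore (A.11) yields
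$$E\{1_{\mathcal E}\chi^2(\mathbf Z)\}\le\sum_{j\ge1}\frac{(Cnh^2)^j}{j!}\Big(1+\frac j{10nh^2}\Big)^{-p/2}.$$
The last factor is at most $n^{-2j}$ if $j\le10nh^2$, and at most $2^{-p/2}$ otherwise. Since $nh^2=o(p)$, the sum is at most $e^{1/n}-1+2^{-p/2}e^{o(p)}\to0$. Thus $\mathrm{TV}\to0$.

*Conclusion.* Suppose that $T_n$ has the stated limit along every sequence. Then the normal approximation holds uniformly over $\mathcal P_n$. Compare the probabilities of $\{T_n\le2\}$ under the two priors. Since $\sigma_1\le C$,
$$\Phi(\sqrt n|\gamma|/C)-1/2\le\mathrm{TV}+o(1).$$

If $s\ge cn^{1/3}\log n$ along a subsequence, this contradicts Case 2. Otherwise $s=o(n^{1/3}\log n)$, and $\kappa_n(s)\ge c$ along a subsequence. On that subsequence $p=s-1\to\infty$. Then (A.8) and (A.9) give $\Phi(ct^{3/4})-1/2\le Ct$, which is false for small $t$.

If the quantity in the theorem diverges, every subsequence has a further subsequence on which one of the two cases gives $\sqrt n|\gamma|\to\infty$ and $\mathrm{TV}\le1/2$. For Case 1, take $t$ small and fixed. The two-point testing bound then rules out uniform $\sqrt n$-consistency. ∎

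*Proof of Proposition 1:* Use the first prior of Case 1, and restrict all vectors to $S$. The assumptions force $s\to\infty$. Put $\Delta=\tilde\beta-\beta_0$ and $W=n^{-1}\sum_i\xi_ix_i$.

Almost surely at most $s$ residuals vanish. So the empirical score at $\tilde\beta$ has norm at most $s\max_i\|x_i\|/n=o_p(n^{-1/2})$. Apply Lemma 1(a), and then Lemma 2 with center $\beta_0$ and with $r/\sqrt{s/n}\to\infty$ slowly. This gives
$$\|G(\tilde\beta)+W\|=o_p(n^{-1/2}).$$

The slope part of $W$ is $N(0,I/(4n))$, and $G(\beta_0+\Delta)=f_0(0)\Delta+o(\|\Delta\|)$. Hence the slope part of $\Delta$ has norm at least $c\sqrt{s/n}$ w.h.p. The error distribution function is
$$1/2+f_0(0)u+\Omega(|u|)/32+O(|u|^3).$$
The first coordinate of the score equation therefore reads
$$f_0(0)\Delta_1=-E_x\Omega(|x^\top\Delta|)/32+O_p(n^{-1/2}).$$
The expectation is at least $c\sqrt{s/n}\,\omega(\sqrt{s/n})$ w.h.p. Hence $\sqrt n\Delta_1\to_p-\infty$. ∎
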